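\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf Rationalizing Choice with Ascending Subsidies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An agent buys information and then picks one of finitely many actions. Suppose
her cost is convex, lower semicontinuous, and strictly increasing in
information, states are at least as numerous as actions, and the set of feasible
choice rules has nonempty interior. Lipnowski and Ravid showed that uniquely
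rationalizable rules are then uniformly dense among feasible ones. I give a
short, self-contained proof. It builds the rationalizing utility by repeatedly
subsidizing under-chosen actions, so that monotone convergence replaces convex
duality and the Br{\o}ndsted--Rockafellar theorem. Under their additional
finiteness, smoothness, and infinite-slope conditions, I also shorten the proof
that the rules determining choice in all submenus are weak* dense, and show that
these rules are uniformly dense.
\end{abstract}

\section{Introduction}

Models of rational inattention, beginning with Sims (2003), explain random choice
by the expense of learning. Much work asks what that expense looks like and how
to recover it from data when payoffs are known (e.g., Caplin and Dean, 2015;
Caplin, Dean, and Leahy, 2022). Lipnowski and Ravid (2023), henceforth LR, take
the cost as known and the payoffs as unknown. Their main result is that the cost
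then predicts almost nothing in a single menu. This paper asks how little
machinery that conclusion requires.

I work in LR's model, at its full generality. The state space is any compact
metric space, utilities are integrable, and the cost is convex, lower
semicontinuous, monotone, and possibly infinite. Behavior is described by a
\emph{stochastic choice rule} (SCR), the state-dependent distribution of the
agent's action. The task is to find a utility whose optimal SCR is close to a
given feasible SCR, uniformly across states.

Proposition~\ref{prop:subsidy} builds such a utility. Set a floor slightly below
the target, and subsidize each action, state by state, by the amount by which
the agent falls short of the floor. Then repeat. The subsidies only rise, and one
inequality bounds their total. They therefore converge, and in the limit the
shortfall is zero. Theorem~\ref{thm:main}, which is LR's Theorem~1, follows
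quickly: if the cost is strictly monotone, there are at least as many states as
actions, and the feasible SCRs have nonempty interior, the approximating SCR can
be made uniquely optimal.

I then turn to LR's Theorem~2, which further assumes that the cost is finite on
finitely supported policies, smooth, and infinitely steep at the boundary. It
says that a weak*-dense set of SCRs determine the agent's behavior in every
submenu. I prove it as Theorem~\ref{thm:menus} by perturbing only one constant
per action. Under the same assumptions, Proposition~\ref{prop:uniform} uses the
subsidy construction to replace weak* density with uniform density.

The closest work is LR's own proof, the only one I know. It obtains density from
Fenchel--Moreau duality and the dual form of the theorem of Br{\o}ndsted and
Rockafellar (1965). It also calls on the characterization of the Blackwell order
by convex functions, the open mapping theorem, and, for submenus, Mazur's theorem
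on generic differentiability. None of these results is used here, and no result
of LR is assumed. Beyond basic measure theory, the density claim in
Theorem~\ref{thm:main} needs only weak* compactness. Two textbook facts about
convex functions on $\R^n$, stated where they are used, serve for the finite-state
supplement to that theorem and for Theorem~\ref{thm:menus}.

Several ideas come from earlier work. The reduction to SCRs follows Caplin and
Dean (2015) and LR. From LR I take the use of linear independence to obtain
uniqueness, the use of a determinant to make independence typical, and the plan
of proving Theorem~\ref{thm:menus} by perturbing a utility and then identifying
it. The uniqueness argument has precedents for mutual information in Caplin and
Dean (2013) and Mat\v{e}jka and McKay (2015). For finite states and
posterior-separable costs, Caplin, Dean, and Leahy (2022) construct rationalizing
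utilities from subgradients.

The subsidy step is a variant of the method of multipliers (Hestenes, 1969;
Powell, 1969; Rockafellar, 1976) in which multipliers may not fall, much like
salaries in Kelso and Crawford (1982). The bound on total subsidies is the usual
bound on multipliers under Slater's condition. Obtaining convergence by moving
only within a cone is also the idea of Bishop and Phelps (1963). What I add is
the observation that here the positive cone of $L^1$ will do, and that an explicit
step within it supplies the utility and the SCR together.

\section{Model}

All definitions in this section are those of LR. The action set $A$ is finite,
with $|A|>1$. The state lies in a compact metric space $\Omega$ and has a
full-support prior $\mu_0$, with expectation operator $\E$. A \textbf{utility} is
an element $u$ of $\U:=L^1(\mu_0)^A$. Write
\[
\ip{u}{t}:=\sum_{a\in A}\E[u_at_a],\qquad
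\norm{u}_1:=\sum_{a\in A}\E|u_a|,\qquad
\norm{t}_2^2:=\ip{t}{t}.
\]
Inequalities and positive parts are taken action by action and almost surely.
Spaces of probability measures carry the topology of weak convergence.

\paragraph{\emph{Information and Its Cost.}}
An \textbf{information policy} is a distribution $p\in\Delta\Delta\Omega$ of
posteriors with mean $\mu_0$. Write $p\succeq q$ if $p$ is a mean-preserving
spread of $q$, that is, if $p=\int m(\cdot|\mu)\,q(\dd\mu)$ for a measurable
kernel $m$ such that each $m(\cdot|\mu)$ has mean $\mu$. The cost $C$ maps
policies to $[0,\infty]$. Throughout, it is convex, lower semicontinuous, finite
somewhere, and \textbf{monotone}: $p\succeq q$ implies $C(p)\ge C(q)$. It is
\textbf{strictly monotone} if this inequality is strict whenever also $p\ne q$
and $C(q)<\infty$.

\paragraph{\emph{Choice.}}
The set of \textbf{SCRs} is
$S:=\{s\in L^\infty(\mu_0)^A: s\ge0,\ \sum_a s_a=1\}$. An SCR $s$ \textbf{uses}
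action $a$ if $s_a\neq0$, and has \textbf{full support} if it uses every action.
A strategy consists of a policy $p$ and a measurable
$\alpha:\Delta\Omega\to\Delta A$. It \textbf{induces} the SCR $s$ defined by
\[
\E[\mathbf 1_Es_a]=\int\alpha(a|\mu)\,\mu(E)\,p(\dd\mu)
\quad\text{for all actions $a$ and events $E$},
\]
and it pays $\ip{u}{s}-C(p)$.

\paragraph{\emph{Rationalizability.}}
An SCR is $u$-\textbf{rationalizable} if some payoff-maximizing strategy induces
it, and \textbf{rationalizable} if this holds for some $u$. It is
\textbf{uniquely rationalizable} if, for some $u$, it is the only
$u$-rationalizable SCR. \textbf{Uniform} density refers to the essential supremum
norm, and the weak* topology on $S$ is the one generated by the maps
$\ip{u}{\cdot}$ for $u\in\U$.

\section{The Cost of a Choice Rule}\label{sec:cost}

An SCR $s$ takes action $a$ with probability $p^s_a:=\E[s_a]$. Taking it reveals
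the posterior $\mu^s_a:=(s_a/p^s_a)\mu_0$, where I set $\mu_a^s:=\mu_0$ if $a$ is
unused. Define
\[
p^s:=\sum_{a\in A}p^s_a\,\delta_{\mu^s_a},\qquad
\kappa(s):=C(p^s),\qquad
S^\kappa:=\{s\in S:\kappa(s)<\infty\}.
\]
Members of $S^\kappa$ are \textbf{feasible}. A \textbf{menu} is a nonempty
$B\subseteq A$, and $S_B$ is the set of SCRs that use only actions in $B$. Let
$V_B(u)$ be the value, and $M_B(u)$ the set of solutions, of
\[
\max_{t\in S_B}\ \big[\ip{u}{t}-\kappa(t)\big].
\]
I drop the subscript when $B=A$. The first lemma collects the routine facts about
this program. All proofs are in the appendix.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item An SCR is $u$-rationalizable if and only if it belongs to $M(u)$.
\item Let $s,t\in S$ and $\tau\in(0,1)$. Put $r=(1-\tau)s+\tau t$ and
$q=(1-\tau)p^s+\tau p^t$. Then $q\succeq p^r$, and so
\begin{equation}\label{eq:convex}
\kappa(r)\le C(q)\le(1-\tau)\kappa(s)+\tau\kappa(t).
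\end{equation}
\item In the weak* topology, $S$ is compact and metrizable and $\kappa$ is lower
semicontinuous. Each $V_B(u)$ is finite and attained.
\item If $\norm{u^n-u}_1\to0$ and $t^n\in M(u^n)$, every weak* limit point of
$(t^n)$ lies in $M(u)$. In particular, $t^n\to t$ weak* if $M(u)=\{t\}$.
\end{enumerate}
\end{lemma}

Averaging two SCRs destroys information unless each action they share reveals
the same posterior under both. If information is always costly, two optima can
therefore differ only by rescaling actions. Call $s$ \textbf{linearly
independent} if the $|A|$ functions $s_a$ are, and let $I$ be the set of such
SCRs.

\begin{lemma}\label{lem:unique}
Suppose $C$ is strictly monotone and $s,t\in M_B(u)$. Then $s=t$ if either
$s\in I$ or $p^s_a=p^t_a$ for every $a\in A$.
\end{lemma}

\section{Ascending Subsidies: The Impossibility Result}\label{sec:main}

This section contains the main argument. Its first result needs only the standing
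assumptions on $C$.

\begin{proposition}\label{prop:subsidy}
For every $s\in S^\kappa$ and $\epsilon>0$, there are a utility $u\ge0$ with
$\norm{u}_1\le\kappa(s)/\epsilon$ and an SCR $t\in M(u)$ with $t\ge s-\epsilon$.
Consequently, the rationalizable SCRs are uniformly dense in $S^\kappa$.
\end{proposition}

A one-sided bound suffices because choice probabilities sum to one. To reach it,
fix the floor $x:=s-\epsilon$ and define
\[
G(u):=V(u)-\ip{u}{x}=\max_{t\in S}\ \big[\ip{u}{t-x}-\kappa(t)\big].
\]
Think of $u$ as a schedule of subsidies, and of $G(u)$ as the agent's value when
she must repay, as a lump sum, what the floor would earn. The construction repeats
the following step.

\begin{lemma}\label{lem:step}
For every $u\in\U$, there is an SCR $t$ whose shortfall $h:=(x-t)^+$ satisfies
\[
t\in M(u+h)\qquad\text{and}\qquad G(u+h)\le G(u).
\]
\end{lemma}

To find $t$, threaten the agent with a fine equal to half her squared shortfall.
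At her best response, the marginal fine is the shortfall itself, so she behaves
the same way if the fine is replaced by the subsidy $h$. That subsidy is paid only
where she is below the floor, so it does not cover the added repayment.

Starting from $u=0$, the step produces increasing subsidies along which $G\le0$.
But by playing the target $s$, the agent keeps $\epsilon$ on each unit of subsidy.
Hence
\begin{equation}\label{eq:budget}
\epsilon\norm{u}_1-\kappa(s)\le G(u)\le0
\end{equation}
at every stage. With infinitely many states, a bounded sequence in $L^1$ need not
have even a weakly convergent subsequence, since it may concentrate on ever
smaller events. An \emph{increasing} bounded sequence converges in norm. Its
increments, which are the shortfalls, then vanish.

To rule out indifference, I impose LR's regularity conditions.

\begin{assumption}\label{A1}
(i) $C$ is strictly monotone. (ii) $|\Omega|\ge|A|$. (iii) $S^\kappa$ has nonempty
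interior in $S$ for the uniform norm.
\end{assumption}

\begin{theorem}[LR, Theorem 1]\label{thm:main}
Under \ref{A1}, the uniquely rationalizable SCRs are uniformly dense in
$S^\kappa$. Moreover, they contain a set $T\subseteq I$ that is uniformly dense in
$S^\kappa$, is open in $S$ if $\Omega$ is finite, and is such that
$\{u\in\U:M(u)\cap T\ne\varnothing\}$ is open in $\U$.
\end{theorem}

Linear independence is the nonvanishing of a determinant. It therefore survives
small perturbations, and can be achieved by mixing in a little of any linearly
independent SCR. So I move the target into $I$, apply
Proposition~\ref{prop:subsidy}, and conclude with Lemma~\ref{lem:unique}.

\section{Predictions across Menus}\label{sec:menus}

\subsection{Smoothness}

I first recall LR's smoothness conditions. A policy is \textbf{simple} if its
support is finite, and a posterior is \textbf{simply drawn} if it lies in the
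support of a simple policy. A policy is \textbf{fully mixed} if each posterior in
its support has a strictly positive density with respect to $\mu_0$. For a convex
function $f$ that is finite at $y$, let
$d^+_yf(y'):=\lim_{\tau\searrow0}[f(y+\tau(y'-y))-f(y)]/\tau$.

The cost $C$ is \textbf{iteratively differentiable} at a simple, finite-cost
policy $p$ if there is a convex, lower semicontinuous
$c:\Delta\Omega\to\R\cup\{\infty\}$, with $0\le c(\mu_0)<\infty$ and
$\int c\,\dd p$ finite, that has two properties. First,
\begin{equation}\label{eq:dC}
d^+_pC(p')=\int c\,\dd(p'-p)\quad\text{whenever }C(p')<\infty.
\end{equation}
Second, each $\mu$ in the support of $p$ admits $\nabla c_\mu\in L^1(\mu_0)$ such
that, for all simply drawn $\mu'$,
\begin{equation}\label{eq:dc}
c(\mu)=\int\nabla c_\mu\,\dd\mu
\quad\text{and}\quad
d^+_\mu c(\mu')=\int\nabla c_\mu\,\dd(\mu'-\mu).
\end{equation}

\begin{assumption}\label{A2}
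(i) $C$ is finite at all simple policies. (ii) $C$ is iteratively differentiable
at all simple, fully mixed policies. (iii) $d^+_pC(\delta_{\mu_0})=-\infty$ at all
simple policies $p$ that are not fully mixed.
\end{assumption}

Under these conditions, a full-support SCR reveals the utility up to a term that
does not depend on the action. LR derive this from a general multiplier theorem
(their Proposition~3). Only the necessity of the first-order condition is needed,
and the appendix obtains it from one inequality.

\begin{lemma}\label{lem:identify}
Suppose \ref{A2} holds and $t\in M(u)\cap M(u')$ has full support. Then
$M_B(u)=M_B(u')$ for every menu $B$.
\end{lemma}

\subsection{Submenus}

An SCR $t$ \textbf{yields unique subset predictions} if, for every menu $B$, the
union of the sets $M_B(u)$ over all $u$ with $t\in M(u)$ has exactly one element.

\begin{theorem}[LR, Theorem 2]\label{thm:menus}
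Under \ref{A1} and \ref{A2}, the SCRs that yield unique subset predictions are
weak* dense in $S$.
\end{theorem}

Given Lemma~\ref{lem:identify}, it remains to perturb a utility so that no menu
has ties. By Lemma~\ref{lem:unique}, distinct optima must differ in their
unconditional action probabilities. So a state-independent bonus for each action
is enough to break all ties, and the problem becomes finite dimensional.

\section{Discussion}\label{sec:discussion}

\paragraph{\emph{Uniform Approximation across Menus.}}
With infinitely many states, a small bonus need not keep the optimal SCR uniformly
close to the target. One can avoid this loss by adjusting the bonuses between
rounds of subsidies. Doing so strengthens LR's Theorem~2.

\begin{proposition}\label{prop:uniform}
Under \ref{A1} and \ref{A2}, the SCRs that yield unique subset predictions are
uniformly dense in $S$.
\end{proposition}

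The proof subtracts a small multiple of every menu's value from $G$ and minimizes
over the bonuses, so that a tie in any menu would leave room for improvement.
Finding points of differentiability by minimization is an idea from Ekeland and
Lebourg (1976) and Borwein and Preiss (1987), though I use none of their results.
Neither theorem above depends on this proposition.

\paragraph{\emph{What the Proofs Use.}}
Proposition~\ref{prop:subsidy} relies only on $\kappa$ being nonnegative, convex,
weak* lower semicontinuous, and finite somewhere. It therefore covers any such
cost placed directly on SCRs, as LR note for their Proposition~1. In the density
claim of Theorem~\ref{thm:main}, parts (ii) and (iii) of \ref{A1} serve only to
supply one feasible, linearly independent SCR. They can be replaced by the
existence of such an SCR.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

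Bishop, E., and R. R. Phelps. 1963. ``The Support Functionals of a Convex Set.''
\emph{Proceedings of Symposia in Pure Mathematics} 7:27--35.

Borwein, J. M., and D. Preiss. 1987. ``A Smooth Variational Principle with
Applications to Subdifferentiability and to Differentiability of Convex
Functions.'' \emph{Transactions of the American Mathematical Society}
303:517--527.

Br{\o}ndsted, A., and R. T. Rockafellar. 1965. ``On the Subdifferentiability of
Convex Functions.'' \emph{Proceedings of the American Mathematical Society}
16:605--611.

Caplin, A., and M. Dean. 2013. ``Behavioral Implications of Rational Inattention
with Shannon Entropy.'' NBER working paper.

Caplin, A., and M. Dean. 2015. ``Revealed Preference, Rational Inattention, and
Costly Information Acquisition.'' \emph{American Economic Review} 105:2183--2203.

Caplin, A., M. Dean, and J. Leahy. 2022. ``Rationally Inattentive Behavior:
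Characterizing and Generalizing Shannon Entropy.'' \emph{Journal of Political
Economy} 130:1676--1715.

Ekeland, I., and G. Lebourg. 1976. ``Generic Fr\'echet-Differentiability and
Perturbed Optimization Problems in Banach Spaces.'' \emph{Transactions of the
American Mathematical Society} 224:193--216.

Hestenes, M. R. 1969. ``Multiplier and Gradient Methods.'' \emph{Journal of
Optimization Theory and Applications} 4:303--320.

Kelso, A. S., and V. P. Crawford. 1982. ``Job Matching, Coalition Formation, and
Gross Substitutes.'' \emph{Econometrica} 50:1483--1504.

Lipnowski, E., and D. Ravid. 2023. ``Predicting Choice from Information Costs.''
arXiv:2205.10434. First posted May 2022; numbering follows the April 2023 version.

Mat\v{e}jka, F., and A. McKay. 2015. ``Rational Inattention to Discrete Choices: A
New Foundation for the Multinomial Logit Model.'' \emph{American Economic Review}
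105:272--298.

Powell, M. J. D. 1969. ``A Method for Nonlinear Constraints in Minimization
Problems.'' In \emph{Optimization}, edited by R. Fletcher. Academic Press,
283--298.

Rockafellar, R. T. 1970. \emph{Convex Analysis}. Princeton University Press.

Rockafellar, R. T. 1976. ``Augmented Lagrangians and Applications of the Proximal
Point Algorithm in Convex Programming.'' \emph{Mathematics of Operations Research}
1:97--116.

Sims, C. A. 2003. ``Implications of Rational Inattention.'' \emph{Journal of
Monetary Economics} 50:665--690.

\endgroup

\appendix
\section{Proof Appendix}

\subsection{Proofs for Section~\ref{sec:cost}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Suppose $p=\sum_ap^s_aq_a$, where $q_a\in\Delta\Delta\Omega$ has mean $\mu^s_a$
for each action $a$ that $s$ uses. Then $p\succeq p^s$: spread each atom $\mu$ of
$p^s$ into the $p^s_a$-weighted average of those $q_a$ with $\mu^s_a=\mu$, and
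leave all other beliefs fixed. This observation gives the first two parts.

(i) If $(p,\alpha)$ induces $s$, the observation applies with
$p^s_aq_a(\dd\mu)=\alpha(a|\mu)p(\dd\mu)$, so $C(p)\ge\kappa(s)$. The policy $p^s$
attains this bound, since it induces $s$ when
$\alpha(a|\mu)=p^s_a\mathbf 1_{\{\mu=\mu^s_a\}}/p^s(\{\mu\})$ on its support. So
the best payoff among strategies inducing $s$ is $\ip{u}{s}-\kappa(s)$.

(ii) Apply the observation to $r$, with
$p^r_aq_a=(1-\tau)p^s_a\delta_{\mu^s_a}+\tau p^t_a\delta_{\mu^t_a}$. Monotonicity
and convexity of $C$ then give \eqref{eq:convex}.

(iii) The set $S$ is bounded and weak* closed in the dual of the separable space
$\U$, so it is compact (Banach--Alaoglu) and metrizable. If $t^n\to t$ weak*, then
$p^{t^n}_a\to p^t_a$ for all $a$, and $\mu^{t^n}_a\to\mu^t_a$ whenever $p^t_a>0$.
Thus $p^{t^n}\to p^t$, and $\kappa$ inherits lower semicontinuity from $C$. Each
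$S_B$ is closed and contains a state-independent SCR. Such an SCR reveals the
least informative policy $\delta_{\mu_0}$ and is therefore feasible. Hence
$V_B(u)$ is finite and attained.

(iv) Suppose $t^n\to t$ weak* along a subsequence. Since
$|\ip{u^n-u}{t^n}|\le\norm{u^n-u}_1$, we have $\ip{u^n}{t^n}\to\ip{u}{t}$ along
it. For any $r\in S$, lower semicontinuity lets us pass to the limit in
$\ip{u^n}{t^n}-\kappa(t^n)\ge\ip{u^n}{r}-\kappa(r)$. So $t\in M(u)$. The last
claim follows by compactness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
Take $r$ and $q$ as in Lemma~\ref{lem:basic}(ii), with $\tau=\frac12$. Because
$r\in S_B$ does no better than $s$ and $t$, both inequalities in
\eqref{eq:convex} bind. Strict monotonicity then forces $q=p^r$. So, for every
event $E$,
\[
0=\int\mu(E)^2\,(q-p^r)(\dd\mu)
=\sum_{a:\ p^s_ap^t_a>0}\frac{p^s_ap^t_a}{2(p^s_a+p^t_a)}
\big[\mu^s_a(E)-\mu^t_a(E)\big]^2 .
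\]
It follows that $t_a=(p^t_a/p^s_a)s_a$ whenever $s$ uses $a$. If the action
probabilities agree, then $t=s$. If $s\in I$, then $s$ uses every action and
$\sum_a(p^t_a/p^s_a-1)s_a=\sum_a(t_a-s_a)=0$, so they do agree.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $t$ maximize
\[
J(r):=\ip{u}{r}-\kappa(r)-\tfrac12\norm{(x-r)^+}_2^2
\]
over $r\in S$. A maximizer exists, and is feasible, by
Lemma~\ref{lem:basic}(iii). Indeed, the fine is weak* lower semicontinuous, being
the supremum of $\ip{f}{x-r}-\frac12\norm{f}_2^2$ over bounded $f\ge0$.

Put $h=(x-t)^+$. For $r\in S^\kappa$ and $\tau\in(0,1)$, let
$r^\tau=t+\tau(r-t)$. Then $x-r^\tau\le h-\tau(r-t)$, so
$\norm{(x-r^\tau)^+}_2\le\norm{h-\tau(r-t)}_2$. Together with convexity of
$\kappa$, this gives
\[
0\ge J(r^\tau)-J(t)\ge
\tau\big[\ip{u+h}{r-t}-\kappa(r)+\kappa(t)\big]
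-\tfrac12\tau^2\norm{r-t}_2^2 .
\]
Dividing by $\tau$ and letting $\tau\searrow0$ shows $t\in M(u+h)$. Finally,
$\ip{h}{t-x}=-\norm{h}_2^2$, so
\[
G(u+h)=\ip{u}{t-x}-\kappa(t)-\norm{h}_2^2\le G(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subsidy}]
Set $u^0=0$. Given $u^n$, take $t^n$ and $h^n$ from Lemma~\ref{lem:step}, and set
$u^{n+1}=u^n+h^n$. Then $u^n\ge0$ and $G(u^n)\le G(0)\le0$, while
$G(u^n)\ge\ip{u^n}{s-x}-\kappa(s)=\epsilon\norm{u^n}_1-\kappa(s)$. So each $u^n$
satisfies \eqref{eq:budget}. By monotone convergence, $u^n$ converges in $\U$ to
some $u\ge0$ with $\norm{u}_1\le\kappa(s)/\epsilon$. In particular,
$\norm{h^n}_1\to0$.

Let $t$ be a weak* limit point of $(t^n)$. Since $t^n\in M(u^{n+1})$,
Lemma~\ref{lem:basic}(iv) gives $t\in M(u)$. Integrating $t^n_a+h^n_a\ge x_a$ over
an arbitrary event and passing to the limit gives $t\ge x=s-\epsilon$. Hence
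\[
-\epsilon\le t_a-s_a=\sum_{b\ne a}(s_b-t_b)\le(|A|-1)\epsilon
\quad\text{for every }a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D(r,t):=\det\big(\E[r_at_b]\big)_{a,b\in A}$. If $t\notin I$, the columns are
dependent and $D(r,t)=0$. If $r\in I$, the Gram determinant $D(r,r)$ is positive.
This has two consequences. First, $I=\bigcup_{r\in S}\{t\in S:D(r,t)\ne0\}$ is
weak* open, and hence norm open, in $S$. Second, for $r\in I$ and $s\in S$, the
polynomial $\tau\mapsto D(r,(1-\tau)s+\tau r)$ is nonzero at $\tau=1$, so
\begin{equation}\label{eq:mix}
(1-\tau)s+\tau r\in I\quad\text{for all sufficiently small }\tau>0.
\end{equation}

By \ref{A1}(ii) and full support of $\mu_0$, we can partition $\Omega$ into $|A|$
events of positive probability. Their indicators form an SCR in $I$. By
\eqref{eq:mix}, mixing a little of it into an interior point of $S^\kappa$ yields
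some $r\in I\cap S^\kappa$. Applying \eqref{eq:mix} to this $r$ shows, as
$S^\kappa$ is convex, that $I\cap S^\kappa$ is uniformly dense in $S^\kappa$.
Because $I$ is open, Proposition~\ref{prop:subsidy} implies that the
rationalizable members of $I$ are uniformly dense in $S^\kappa$ as well. They are
uniquely rationalizable by Lemma~\ref{lem:unique}, which proves the first claim.

For the second claim, let $T$ consist of the rationalizable members of a weak*-open
set $O\subseteq I$, chosen as follows. If $\Omega$ is infinite, take $O=I$. If
$\Omega$ is finite, take the intersection of $I$ with the relative interior of
$S^\kappa$. That relative interior is dense in $S^\kappa$, and it is open in $S$
because \ref{A1}(iii) gives $S^\kappa$ and $S$ the same affine hull. A proper
convex function on $\R^n$ has a subgradient at each relative interior point of its
domain (Rockafellar, 1970, Theorem 23.4), and a subgradient of $\kappa$, written as
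$\ip{u}{\cdot}$, is a rationalizing utility. So, for finite $\Omega$, the set
$T=O$ is open in $S$ and dense in $S^\kappa$.

In either case, suppose $t\in M(u)\cap T$, so that $M(u)=\{t\}$. If $u^n\to u$ and
$t^n\in M(u^n)$, then $t^n\to t$ weak* by Lemma~\ref{lem:basic}(iv). Eventually
$t^n$ lies in $O$, and hence in $T$. Thus $\{u:M(u)\cap T\neq\varnothing\}$ is
open.
\end{proof}

\subsection{Proofs for Section~\ref{sec:menus}}

\begin{proof}[Proof of Lemma~\ref{lem:identify}]
Let $p=p^t$. For $r\in S$, put $r^\tau=t+\tau(r-t)$. Optimality of $t$ and
\eqref{eq:convex} give $\tau\ip{u}{r-t}\le C(p+\tau(p^r-p))-C(p)$. Hence
\begin{equation}\label{eq:foc}
\ip{u}{r-t}\le d^+_pC(p^r)\quad\text{for all }r\in S.
\end{equation}
A state-independent $r$ has $p^r=\delta_{\mu_0}$, so \eqref{eq:foc} and
\ref{A2}(iii) imply that $p$ is fully mixed. Therefore every $t_a$ is positive
almost surely, and \ref{A2}(ii) supplies a function $c$ satisfying \eqref{eq:dC}
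and \eqref{eq:dc}. Let $g_a:=\nabla c_{\mu^t_a}$, so that
$\int c\,\dd p=\ip{g}{t}$.

Fix $r\in S$. We have $\mu^{r^\tau}_a=\mu^t_a+\theta_a(\mu^r_a-\mu^t_a)$, where
$\theta_a=\tau p^r_a/p^{r^\tau}_a=O(\tau)$. By \eqref{eq:dc},
$c(\mu^{r^\tau}_a)=\int g_a\,\dd\mu^{r^\tau}_a+o(\tau)$. Multiplying by
$p^{r^\tau}_a$ and summing gives $\int c\,\dd p^{r^\tau}=\ip{g}{r^\tau}+o(\tau)$.
The policy $p^{r^\tau}$ has finite cost by \ref{A2}(i), so \eqref{eq:foc} applied
to $r^\tau$ and \eqref{eq:dC} yield
\[
\tau\ip{u}{r-t}\le\int c\,\dd(p^{r^\tau}-p)=\tau\ip{g}{r-t}+o(\tau).
\]
Thus $t$ maximizes $\ip{u-g}{\cdot}$ over $S$. As $t$ plays every action in almost
every state, $u_a-g_a=\max_b(u_b-g_b)$ for all $a$. The same holds for $u'$, with
the same $g$. So $u_a-u'_a$ does not depend on $a$, and
$\ip{u}{\cdot}-\ip{u'}{\cdot}$ is constant on $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:menus}]
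By \ref{A2}(i), $S^\kappa=S$. By Theorem~\ref{thm:main}, it suffices to approximate
a given $t\in I$ with $M(u)=\{t\}$. Regard $w\in\R^A$ as a state-independent
utility. For each menu $B$, the function $w\mapsto V_B(u+w)$ is finite and convex,
and each $r\in M_B(u+w)$ provides the subgradient $(p^r_a)_{a\in A}$ at $w$. A
finite convex function on $\R^n$ is differentiable, and so has a single
subgradient, at Lebesgue-almost every point (Rockafellar, 1970, Theorems 25.1 and
25.5). By Lemma~\ref{lem:unique}, we can therefore choose $w^n\to0$ such that
$M_B(u+w^n)$ is a singleton for all $B$ and $n$.

Let $t^n\in M(u+w^n)$. Then $t^n\to t$ weak* by Lemma~\ref{lem:basic}(iv), so $t^n$
has full support for large $n$. For such $n$, Lemma~\ref{lem:identify} shows that
every utility rationalizing $t^n$ has the same solutions as $u+w^n$ in every menu.
So $t^n$ yields unique subset predictions.
\end{proof}

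\subsection{Proof for Section~\ref{sec:discussion}}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
The set $I$ is open and uniformly dense in $S=S^\kappa$. So fix $s\in I$, and take
any $\epsilon>0$ small enough that all SCRs above $x:=s-\epsilon$ lie in $I$. It
suffices to find an SCR $t\ge x$ that yields unique subset predictions. Define $G$
as before, let $\eta:=\epsilon/2^{|A|+1}$, and for $u\ge0$ and $w\in\R^A$ put
\[
P(u,w):=G(u+w)-\eta\sum_BV_B(u+w)+\norm{w}_2^2,
\]
where $B$ ranges over all menus. Each $V_B$ is nondecreasing and $1$-Lipschitz on
$\U$, so $P$ is continuous. Also,
$G(u+w)\ge\epsilon(\norm{u}_1-\norm{w}_1)-\kappa(s)$ and
$V_B(u+w)\le\norm{u}_1+\norm{w}_1$. Hence
\begin{equation}\label{eq:coercive}
P(u,w)\ge\tfrac{\epsilon}{2}\norm{u}_1+\norm{w}_2^2
-\tfrac{3\epsilon}{2}\norm{w}_1-\kappa(s).
\end{equation}

Set $u^0=0$. Given $u^n$, let $w^n$ minimize $P(u^n,\cdot)$, which is possible by
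\eqref{eq:coercive}. Apply Lemma~\ref{lem:step} at $u^n+w^n$ to get $t^n$ and
$h^n$, and set $u^{n+1}=u^n+h^n$. Adding $h^n$ weakly lowers $G$ and weakly raises
each $V_B$, so
\[
P(u^{n+1},w^{n+1})\le P(u^{n+1},w^n)\le P(u^n,w^n).
\]
By \eqref{eq:coercive}, both $(u^n)$ and $(w^n)$ are bounded. The increasing
sequence $(u^n)$ thus converges in $\U$ to some $u$. Along a subsequence,
$w^n\to w$ and $t^n\to t$ weak*. Put $v=u+w$. As in the proof of
Proposition~\ref{prop:subsidy}, $t\in M(v)$ and $t\ge x$. So $t\in I$ and
$M(v)=\{t\}$. By continuity, $w$ minimizes $P(u,\cdot)$.

Now choose any $r^B\in M_B(v)$ for each menu $B$, any $z\in\R^A$, and any
$\hat t^{\,\tau}\in M(v+\tau z)$ for $\tau>0$. Then
$G(v+\tau z)-G(v)\le\tau\ip{z}{\hat t^{\,\tau}-x}$ and
$V_B(v+\tau z)-V_B(v)\ge\tau\ip{z}{r^B}$. Therefore
\[
0\le\frac{P(u,w+\tau z)-P(u,w)}{\tau}
\le\Big\langle z,\ \hat t^{\,\tau}-x-\eta\sum_Br^B+2w\Big\rangle
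+\tau\norm{z}_2^2 .
\]
As $\tau\searrow0$, Lemma~\ref{lem:basic}(iv) gives $\hat t^{\,\tau}\to t$ weak*.
Since $z$ is arbitrary,
\[
\eta\sum_Bp^{r^B}_a=\E[t_a-x_a]+2w_a\quad\text{for every }a\in A.
\]
The right side does not depend on which $r^B$ were chosen. Varying them one at a
time shows that all members of $M_B(v)$ have the same action probabilities. By
Lemma~\ref{lem:unique}, each $M_B(v)$ is a singleton. Because $t\in I$ has full
support, Lemma~\ref{lem:identify} shows that $t$ yields unique subset predictions.
\end{proof}

\end{document}
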